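# Dispatching to Parallel Servers with Nonconvex Costs

Claude

*Autonomous unpublished manuscript*

### Polylogarithmic Guarantees against Clairvoyance in Systems of Bounded Spread

**Abstract.** First-policy improvement turns a cost function for the waiting times into a dispatching rule, but it offers no comparison with the optimum. We consider $k$ FCFS servers fed with $n$ Poisson job types at any load $1-\epsilon$, with server-dependent service times and arbitrary compatibility constraints. We assume that service times lie in $[1/R,1]$ and that every type has rate at least $1/R$. For any clairvoyant scheme with polynomially bounded mean backlogs, we show that an online dispatcher matches the backlog tail of every server at every level. The loss is a factor $(R\log(kn/\epsilon))^{O(1)}$ on both the level and the probability, plus a polynomially small additive term. For any nondecreasing costs of polynomial growth that vanish at zero, convex or not, we compute a dispatcher with the corresponding cost guarantee from linear programs whose number and size are polynomial in $k,n,R,1/\epsilon$. Deadlines and saturating penalties are included. In contrast, first-policy improvement can miss the optimal mean waiting time by a factor $1/\epsilon$, up to logarithms, whichever static policy it starts from.

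## I. Introduction

A dispatcher must commit each job to one queue at the moment the job arrives. What counts as a good decision depends on the price put on delay. An operator may care about the mean waiting time, about the share of jobs that miss a deadline, or about a penalty that saturates, such as $u^2/(a^2+u^2)$.

Bilenne [5] studies this problem for first-come, first-served (FCFS) servers with general costs. The method is *first-policy improvement* (FPI): solve Poisson's equation for a static random split, then take one step of policy iteration. That work shows how to carry out the step for general costs, and leaves the design and assessment of dispatchers for large systems to future work. We take up the question behind it. Can one compute, for a general cost and a large system, a dispatcher that is provably close to the best possible?

We give a positive answer up to polylogarithmic factors, for nondecreasing costs of polynomial growth and systems of bounded spread $R$. The comparison is with schemes that know all future arrivals and keep their mean backlogs polynomially bounded.

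The main obstacle is that the cost need not be convex. A clairvoyant scheme can park the excess work on a few servers, pick them with hindsight, and keep changing them. All mean backlogs may then be large although few jobs are late. A guarantee in terms of means is of no use here, and averaging the scheme over its future destroys what makes it good. We show that the servers that carry long queues can instead be drawn once, before any job arrives.

*Related work and our contribution.* FPI was applied to routing in [15], to size-aware dispatching in [11], and to deadlines in [12]. Optimality results for parallel servers mostly concern a fixed system in heavy traffic with complete resource pooling [10, 19]. For size-aware FCFS dispatching, Xie, Grosof and Scully [20] obtain heavy-traffic optimality of the mean delay on identical servers. High-dimensional systems are treated numerically in [1]. Spencer, Sudan and Xu [18] show that clairvoyance is worth a logarithmic factor for the mean length of one queue with admission control. Guarantees over general topologies are known for balls-into-bins allocation on graphs [2, 3, 16], where the objective is the gap or the maximum load. We know of no earlier guarantee for whole backlog distributions, or for nonconvex costs, that is uniform in topology and load.

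Several tools are borrowed. Routing probabilities that are affine in past disturbances are familiar from [4]. Our design loop adapts the cut-matching game of Khandekar, Rao and Vazirani [13], and buffers are drawn by randomized rounding [17]. Lemma B.1 is a version of the lower bound of Briët, Dvir, Hu and Saraf for approximate locally decodable codes [6]. The new steps are a static relaxation of clairvoyant dispatching (Proposition 3), and the proof that the rounded relaxation can be brought back to exact load balance (Proposition 4).

*Outline.* Section II presents the model and Section III the guarantees. Section IV constructs the dispatcher and compares it with FPI in a case study. The proofs are in the appendices.

## II. Preliminaries

### II.1 Server model and operating points

**Server Model.** Jobs of type $s\in\{1,\dots,n\}$ arrive in independent Poisson streams of rates $\lambda_s$, with total rate $\lambda$. A job of type $s$ may be sent to any of a given set of compatible servers, and needs time $x_{si}$ at server $i$. The backlog $U_i(t)$ starts at zero and drains at unit rate when positive. The waiting time $W$ of a job is the backlog it finds.

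Unlike [5], we take finitely many types and no setup delay.

**Assumption 1 (Bounded spread).** For some $R\ge1$, we have $1/R\le x_{si}\le1$ for all compatible pairs, and $\lambda_s\ge1/R$ for all types.

**Assumption 2 (Stability).** Some static split loads every server to at most $1-\epsilon$.

An *activity* is either a compatible pair $si$ or the idling of a server $i$. For a vector $z$ indexed by the activities, put
$$(Bz)_i=z_i+\sum_s x_{si}z_{si}.$$
The sets of *operating points* and of *corrections* are
$$\mathcal M=\Big\{\mu\ge0:\ B\mu=\mathbf 1,\ \sum_i\mu_{si}=\lambda_s\ \ \forall s\Big\},\qquad \mathcal Z=\Big\{z:\ \sum_i z_{si}=0\ \ \forall s\Big\}.$$
Thus $\mu_{si}$ is a rate of jobs and $\mu_i$ a fraction of idle time. Note that $\sum_s\mu_{si}\le R$ and $1/R\le\lambda\le kR$.

Fix $\mu^0\in\mathcal M$ with $\mu^0_i\ge\epsilon$ for all $i$. Call server $i$ *loaded* if $\rho_i:=1-\mu^0_i\ge1/2$.

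### II.2 Clairvoyant schemes

Fix an exponent $q\ge1$ and a number $S\ge\max\{8,k,n,R,q,1/\epsilon\}$.

A *clairvoyant scheme* assigns each job on arrival, using the whole past and future of the arrival process and possibly extra randomness. It may divide a job among its compatible servers. Write $U^*$ for its backlog. The scheme is *admissible* if
$$\limsup_{N\to\infty}\frac1N\int_0^N\mathbb E\,U_i^*(t)\,dt\le S\qquad\text{for all } i.$$
The static split $\mu^0$ is admissible, since its mean backlogs are at most $1/(2\epsilon)$.

A *profile* of the scheme is a family of limits
$$G_i(d)=\lim\frac1N\int_0^N\mathbb P\big(U^*_i(t)>d\big)\,dt,\qquad i\le k,\quad d=1,2,\dots,$$
taken along one sequence $N\to\infty$. Every sequence has a subsequence along which these limits exist.

**Notation.** Put $L=q\ln S$. The letter $C$ denotes absolute constants, and $f\lesssim g$ means $f\le(RL)^Cg$. For vectors, $|z|$, $z^+$, $z^-$ and inequalities are entrywise, while $|\cdot|_1$ and $|\cdot|_2$ are norms. Row $j$ of a matrix $P$ is $P_j$.

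## III. Guarantees for general costs

Both theorems hold under Assumptions 1 and 2, with $\Lambda=(qR\ln S)^C$ for an absolute constant $C$. The dispatchers they provide use no future information and never divide a job.

**Theorem 1 (Backlog distributions).** *For every profile $G$ of an admissible clairvoyant scheme, there is a randomized online dispatcher such that*
$$\mathbb P\big(U_i(t)>\Lambda d\big)\le\Lambda\,G_i(d)+(Sd)^{-q}$$
*for all servers $i$, all times $t\ge0$, and all integers $d\ge1$.*

Now charge $c_i(W)$ to a job that waits $W$ at server $i$. Let $J^*$ be the infimum of
$$\liminf_{N\to\infty}\frac1{\lambda N}\,\mathbb E\sum_{\text{jobs in }[0,N]}c_i(W)$$
over the admissible clairvoyant schemes that do not divide jobs.

**Theorem 2 (Costs).** *Let each $c_i$ be nondecreasing, with $c_i(0)=0$ and $c_i(u)\le\bar c\,u^q$ for $u\ge1$. From the rates, service times and costs, a randomized algorithm builds an online dispatcher with*
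$$\limsup_{N\to\infty}\frac1{\lambda N}\,\mathbb E\sum_{\text{jobs in }[0,N]}c_i\big(\lfloor W/\Lambda\rfloor\big)\le\Lambda J^*+\bar c\,S^{-q}.$$
*The algorithm solves an expected $S^{O(1)}$ linear programs of size $S^{O(1)}$. The dispatcher uses $S^{O(1)}$ arithmetic operations per unit time.*

Probabilities and expectations include the random choices made during the design.

For example, suppose an admissible scheme makes a fraction $\phi$ of the jobs wait $d$ or more, for an integer $d\ge1$. Then the computed dispatcher makes a fraction at most $\Lambda\phi+S^{-q}$ wait $\Lambda d$ or more. For the cost $u^q$, it achieves a $q$th moment of at most $(2\Lambda)^q(\Lambda J^*+2)$. No server is given extra speed.

## IV. Construction of the dispatcher

Replacing $S$ by a fixed power of itself multiplies $L$ by a constant and otherwise strengthens the theorems. We therefore assume that $S$ is a large integer and that every factor hidden by $\lesssim$ is at most $S/10$. Let $H$ be the least power of two with $H\ge4S^2$. The *scales* are $h=1,2,4,\dots,H$.

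### IV.1 Dispatching with a filter bank

A *filter bank* consists of:

- a point $\mu\in\mathcal M$ with $\mu_i\ge\epsilon/2$ for all $i$;
- buffer sizes $1\le\beta_i\le S^8$;
- for each scale, a matrix $F_h$ with $k$ columns, all in $\mathcal Z$.

With $Q_h=I+BF_h$, we require, for all activities $e$ and servers $i$,
$$|(F_h)_e|_2\lesssim\sqrt h\,\mu_e,\qquad |(Q_h)_i|_2\lesssim\beta_i/\sqrt h,\qquad Q_H=0.\tag{FB}$$
Informally, $F_h$ reroutes the work fluctuations of a period of length $h$, and $Q_h$ tells where they end up.

The dispatcher divides time into slots of length $K\lesssim1$, fixed in Appendix C. Slots are grouped into epochs of $S^{11}$ slots, and memory is erased between epochs. Let $\xi_i(t)$ be the work sent to server $i$ in slot $t$ of the current epoch, minus its conditional mean at the start of that slot. With $F_{1/2}=0$, put
$$z(t)=\sum_h\frac{F_h-F_{h/2}}{Kh}\sum_{t-h\le t'<t}\xi(t').\tag{D}$$
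If $|z(t)|\le\mu/2$, each job of type $s$ in slot $t$ goes to server $i$ independently with probability $(\mu_{si}+z_{si}(t))/\lambda_s$. Otherwise the probabilities $\mu_{si}/\lambda_s$ are used.

**Proposition 1 (Filter bank).** *There is $\Lambda_1\lesssim1$ such that this dispatcher satisfies*
$$\mathbb P\big(U_i(t)>\Lambda_1\beta_i+d\big)\le(Sd)^{-7q}$$
*for all servers, all times, and all $d\ge1$.*

It remains to find a filter bank whose buffer sizes are as rarely large as the clairvoyant backlogs.

### IV.2 Matchings

We treat each scale $h<H$ in rounds. A $k\times k$ matrix $P$ records the fluctuation that has not yet been rerouted. It always satisfies
$$\|P\|_{\rm op}^2\le\frac h{4R},\qquad P_j=0\ \text{ if $j$ is not loaded}.\tag{IV.1}$$
In a round we choose $\sigma>0$ and a nonempty set $\mathcal C$ of $m$ servers, called *clients*, with $\sigma/2<|P_j|_2\le\sigma$. For $a$ supported on $\mathcal C$, write $\|a\|=|P^\top a|_2$.

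A *move* is a triple $(a,z,u)$ with $z\in\mathcal Z$ and $a+Bz=u$, where $a\neq0$ is supported on at most two clients. It transfers the signed work $a$ into the backlogs $u$. A *matching with buffer $\hat\beta$* is a finite family of moves such that, for some $\hat\mu\in\mathcal M$,
$$\sum|a|\le\sigma\mathbf 1,\qquad\sum|z|\le h\hat\mu,\qquad\sum|u|\le\hat\beta.\tag{M}$$
Its *value* is $V=\sum\|a\|$.

**Proposition 2 (Update).**

*(i) Given $\hat\beta$, one linear program finds a matching with at least half the best value.*

*(ii) For a matching of value $V$, put $\theta_a=P^\top a/(\sigma|a|_1)$ and $P'=P-\sum a\theta_a^\top$. Then $|\theta_a|_2\le1$, the matrix $P'$ satisfies (IV.1), and*
$$\|P'\|_F^2\le\|P\|_F^2-\frac{V^2}{m\sigma^2}.$$

### IV.3 Selection of the buffers

A *label* $\ell=(i,\tau)$ stands for a buffer of size $\tau$ at server $i$, where $\tau$ is a power of two in $[1,S^7]$. The linear system below opens label $\ell$ to the extent $p_\ell$. It sends work from the clients into that buffer and then out again.

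The variables are $\mu\in\mathcal M$ and, for each label, $p_\ell\in[0,1]$, a scalar $u_\ell\ge0$, vectors $a_\ell,a'_\ell\ge0$ supported on $\mathcal C$, and $z_\ell,z'_\ell\in\mathcal Z$. For each $\ell=(i,\tau)$ we require
$$\begin{gathered}a_\ell+Bz_\ell=u_\ell e_i,\qquad u_\ell e_i+Bz'_\ell=a'_\ell,\\ u_\ell\le p_\ell\tau,\qquad a_\ell+a'_\ell\le p_\ell\sigma\mathbf 1,\qquad z_\ell^-+z_\ell'^-\le p_\ell h\mu^0.\end{gathered}\tag{BPa}$$
Summing over the labels, we require
$$\begin{gathered}\sum(a_\ell+a'_\ell)\le\sigma\mathbf 1,\qquad\sum(z_\ell^-+z_\ell'^-)\le h\mu^0,\\ \sum(|z_\ell|+|z'_\ell|)\le h\mu,\qquad\sum|a_\ell|_1\ge m\sigma/\Lambda_0.\end{gathered}\tag{BPb}$$

**Proposition 3 (Relaxation).** *There is $\Lambda_0$, with $2\le\Lambda_0\lesssim1$, for which the following holds. Suppose no matching with buffer $0$ has value at least $m\sigma^2/\Lambda_0$. Then, for every profile $G$ of an admissible scheme, (BP) has a solution with*
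$$\sum_{\tau\ge\Lambda_0d}p_{i\tau}\le2G_i(d)\qquad\text{for all $i$ and all integers }d\ge1.\tag{IV.2}$$

**Proposition 4 (Rounding).** *Given a solution of (BP), select each label independently with probability $p_\ell$. Let $\hat\beta_i$ be the sum of the sizes selected at server $i$. The best value $V$ of a matching with buffer $\hat\beta$ satisfies $\mathbb EV\gtrsim m\sigma^2$.*

The difficulty in Proposition 4 is that the routes to the selected buffers are amplified by $1/p_\ell$. The point $\mu$ can no longer support them, and merely adding them to $\mu$ could overload servers whose slack is only $\epsilon$. A new operating point must be found.

### IV.4 The design algorithm

Let $\Pi$ be the coordinate projection onto the loaded servers. The round limit $\Lambda_2\lesssim1$ is fixed in Appendix C.

> **Algorithm 1.** For each scale $h<H$, set $P=\sqrt{h/(4R)}\,\Pi$. While $\|P\|_F>1$, and at most $\Lambda_2$ times:
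>
> 1. Choose $\sigma\in2^{\mathbb Z}$ so that $\mathcal C=\{j:\sigma/2<|P_j|_2\le\sigma\}$ maximizes $m\sigma^2$.
> 2. Compute a matching with buffer $\hat\beta=0$ by Proposition 2(i).
> 3. If its value is below $m\sigma^2/(2\Lambda_0)$, solve (BP), draw $\hat\beta$ as in Proposition 4, and recompute the matching.
> 4. Replace $P$ by $P'$.
>
> If some scale ends with $\|P\|_F>1$, restart the whole algorithm.

For Theorem 1, the solution in line 3 is required to satisfy (IV.2). For Theorem 2, it minimizes
$$\sum_{i,\tau}p_{i\tau}\,c_i\big(\lfloor\tau/(2\Lambda_0)\rfloor\big).\tag{IV.3}$$
Appendix C assembles the matchings into a filter bank.

*Case study: weak affinities.* Let $k=\lceil\epsilon^{-2}\rceil$ and $\delta=1000\epsilon$. Type $0$ has rate $k(1/2-\epsilon)$ and service time $1$ everywhere. Type $i\in\{1,\dots,k\}$ has rate $1/2$, service time $1$ at server $i$, and service time $1+\delta$ elsewhere. After a change of time unit, Assumption 1 holds with $R=2$.

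For the cost $c(u)=u$, the value functions of [5] give the FPI admission cost
$$\mathcal A_i(u,x)=u+\alpha_i(ux+x^2/2),\tag{AC}$$
where the constants $\alpha_i\ge0$ depend on the initial split.

**Proposition 5.** *For small $\epsilon$, FPI has mean waiting time at least $1/(C\epsilon)$ in this system, whichever stable static split it starts from. A dispatcher of the form (D) has mean waiting time at most $(\ln(1/\epsilon))^C$.*

## V. Discussion

Within polylogarithmic factors, and for bounded spread, neither foresight nor the ability to relocate long queues improves on one static split, one random draw of buffer sizes, and a linear filter.

The exponent $C$ is large and has not been optimized. The guarantee degrades polynomially in $R$, so it says little about very rare types or widely varying job sizes. It also excludes schemes that deliberately overload a server. We do not know whether the factor $\Lambda$ on the probability in Theorem 1 can be replaced by a constant.

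## Appendix A. Clairvoyant schemes as generalized flows

A *flow* over blocks $b=1,\dots,b^*$ consists of inputs $v(b)\in\mathbb R^k$, corrections $z(b)\in\mathcal Z$ and stocks $U(b)\ge0$, with $U(0)=U(b^*)=0$ and
$$U(b-1)+v(b)+Bz(b)-U(b)=0.\tag{A.1}$$
View these equations, and the equations $-\sum_iz_{si}(b)=0$, as nodes. Each variable $z_{si}(b)$ or $U_i(b)$ appears in two of them with opposite signs. It is an arc with a gain, oriented by the sign of its value. Each variable $v_i(b)$ or $z_i(b)$ appears in one equation. It is a source if positive and a sink if negative.

We use the decomposition theorem for generalized flows [8, 9]. A flow is a finite sum of elementary flows whose entries agree in sign with its own. Each elementary flow is a directed cycle, or a directed path that begins at a source or a cycle and ends at a sink or a cycle. Stock arcs point forward in time, so every cycle lies within one block.

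A *trip* is an elementary flow whose source is a positive input $v_j(b_1)$. It takes a volume $w>0$ from that input and ends in a block $b_2\ge b_1$. There it delivers a volume $w'$ to a negative input $v_{j'}(b_2)$, with $w'=0$ if it ends otherwise. At the end of each block $b\in[b_1,b_2)$ it is stocked at exactly one server. Its net input $a=we_j-w'e_{j'}$ and its total correction $\bar z$ satisfy $a+B\bar z=0$.

Let $T$ be a power of two in $[S^6,2S^6)$, and put $M=T/h$.

**Lemma A.1.** *Fix a round, a profile $G$ of an admissible scheme, and $\eta>0$. On an event $\Omega$ of probability at least $1/2$, there is a flow over $2M$ blocks, with inputs supported on $\mathcal C$, such that:*

*(a) $|a\cdot v(b)|\le C\sqrt L\,\|a\|$ for all $a$ supported on at most two clients, and in particular $|v(b)|\le C\sqrt L\,\sigma\mathbf 1$;*

*(b) $\sum_b|v(b)^+|_2^2\ge Mm\sigma^2/16$;*

*(c) $z(b)^-\lesssim h\mu^0$, and $\sum_b|z(b)|\lesssim T\mu$ for some random $\mu\in\mathcal M$;*

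*(d) $U_i(b)\le S^7/2$, and $\mathbb P(\Omega,\ U_i(b)>d+CR^2L)\le2G_i(d)+\eta$ for all integers $1\le d\le S^7$.*

*Proof.* Take $N$ large in the sequence that defines $G$. Observe the scheme in a window of length $T$ whose origin is uniform on $[0,N-T]$. At each fixed time in the window, $\mathbb EU_i^*\le2S$ and $\mathbb P(U_i^*>d)\le G_i(d)+\eta/2$ for $d\le S^7$.

Cut the window into $M$ blocks of length $h$. In block $b$, let $N_s(b)$ count the arrivals of type $s$, let $Y_{si}(b)$ be the amount of them sent to server $i$, and let $Y_i(b)$ be the idle time of that server. Then
$$U^*(b)-U^*(b-1)=BY(b)-h\mathbf 1.$$

By strong approximation ([14]; [7, Ch. 7, §5]), a unit Poisson process $\mathcal N$ can be coupled with a Brownian motion $\mathcal W$ so that, for $t_0\ge1$ and $x>0$,
$$\mathbb P\Big(\sup_{t\le t_0}|\mathcal N(t)-t-\mathcal W(t)|>C\ln t_0+x\Big)\le Ce^{-x/C}.$$
This gives independent variables $\gamma_s(b)\sim N(0,\lambda_sh)$ such that
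$$D_s(b)=\sum_{b'\le b}\big(N_s(b')-\lambda_sh-\gamma_s(b')\big)$$
satisfies $\max_{s,b}|D_s(b)|\le CL$ with probability at least $1-1/S$.

*Planting the inputs.* Let $g(1),\dots,g(M)$ be independent standard Gaussian vectors, and let $v(b)$ be the restriction of $Pg(b)$ to $\mathcal C$. Put $\zeta_{si}=\mu^0_{si}v_i/\rho_i$ for clients $i$, zero for other servers, and $\zeta_s=\sum_i\zeta_{si}$. By (IV.1) and Cauchy–Schwarz, every $y\in\mathbb R^n$ satisfies
$$\operatorname{Var}\Big(\sum_sy_s\zeta_s\Big)\le\frac hR\sum_i\Big(\sum_s\mu^0_{si}y_s\Big)^2\le h\sum_s\lambda_sy_s^2.$$
So there is an independent Gaussian array $\zeta'$ such that $\zeta+\zeta'$ and $\zeta-\zeta'$ both have the law of $\gamma$. Sample two copies of the window, conditionally on $\gamma=\zeta+\zeta'$ and on $\gamma=\zeta-\zeta'$. Each copy has the original law. Denote their averages by bars, and set
$$\begin{aligned}z_{si}(b)&=\bar Y_{si}(b)-h\mu^0_{si}-\zeta_{si}(b)-\frac{\mu^0_{si}}{\lambda_s}\big(\bar D_s(b)-\bar D_s(b-1)\big),\\ z_i(b)&=\bar Y_i(b)-h\mu_i^0,\\ U_i(b)&=\bar U^*_i(b)-\sum_sx_{si}\frac{\mu^0_{si}}{\lambda_s}\bar D_s(b)+CR^2L.\end{aligned}$$
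Then $z(b)\in\mathcal Z$. Equation (A.1) holds because $\sum_sx_{si}\zeta_{si}=v_i$.

*The event $\Omega$.* We require (a), (b), the bounds on $D$ in both copies, $U^*(M)\le S^4\mathbf 1$ in both copies, and $|\sum_bv(b)|\le\epsilon T\mathbf 1$. Each requirement fails with probability $O(1/S)$. For (a), bound the projection of each $g(b)$ onto the span of each pair of rows of $P$. For (b) and the last requirement, use Chebyshev's inequality. For $U^*(M)$, use Markov's inequality.

On $\Omega$ the stocks are nonnegative, since $\sum_s\mu^0_{si}/\lambda_s\le R^2$. Also $z_i(b)\ge-h\mu_i^0$ and
$$z_{si}(b)\ge-\mu^0_{si}\big(h+2|v_i(b)|+CRL\big),$$
so $z(b)^-\lesssim h\mu^0$.

*Emptying both ends.* Add $U_i(0)$ to $z_i(1)$ and reset $U(0)=0$. Append $M$ blocks with no input, in which the only corrections are $z_i=-U_i(M)/M\ge-\epsilon h$. We now have a flow. It satisfies (d), because $U^*(b)\le U^*(M)+T\mathbf 1$ and an average of two numbers exceeds $d$ only if one of them does.

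Finally, let $\hat z$ be $\sum_bz(b)$ with $\sum_bv_i(b)$ added to each idling coordinate $i$. Then $\hat z\in\mathcal Z$ and $B\hat z=0$. From $|z|=z+2z^-$ we get $\sum_b|z(b)|\le\hat z+\kappa T\mu^0$ for some $\kappa\lesssim1$. Hence $\mu=\mu^0+\hat z/(\kappa T)$ is an operating point, and (c) holds. ∎

*Proof of Proposition 3.* Decompose the flow of Lemma A.1. By (b), the numbers $w\,v_j(b_1)$ sum over the trips to at least $Mm\sigma^2/16$.

Suppose that, for some outcome in $\Omega$, the trips with $b_1=b_2$ contribute half of this bound. For such a trip, sign agreement and (a) give
$$w\,v_j(b_1)\le a\cdot v(b_1)\le C\sqrt L\,\|a\|.$$
By (a) and (c), the moves $(a,\bar z,0)/(\kappa M)$ form a matching for a suitable $\kappa\lesssim1$. Its value is $\gtrsim m\sigma^2$, which is excluded when $\Lambda_0$ is large enough.

Therefore, throughout $\Omega$, the trips with $b_2>b_1$ have total volume
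$$\sum w\ge\frac{Mm\sigma}{C\sqrt L}.\tag{A.2}$$

Fix a block $b$ and a server $i$. Consider the trips stocked at $i$ at the end of block $b$, each with weight $1/(b_2-b_1)$. Form the following weighted sums over these trips:

- $a$ of the vectors $we_j$, and $a'$ of the vectors $w'e_{j'}$;
- $z$ of the corrections up to block $b$, and $z'$ of the later corrections;
- $u$ of the stocks at the end of block $b$.

Summing (A.1) gives $a+Bz=ue_i$ and $ue_i+Bz'=a'$. Moreover $u\le U_i(b)$.

Any of these trips that uses block $b'$ has weight at most $1/\max(1,|b-b'|)$. These bounds sum over $b'$ to $O(L)$. Hence (a) and (c) give
$$a+a'\lesssim\sigma\mathbf 1,\qquad z^-+z'^-\lesssim h\mu^0.$$

Now draw $b$ uniformly from $\{1,\dots,2M\}$. For $\ell=(i,\tau)$, let $\Omega_\ell$ be the event that $\Omega$ holds and that $\tau$ is the least power of two with $\tau\ge\max(1,U_i(b))$. Put $p_\ell=\mathbb P(\Omega_\ell)$ and $a_\ell=\mathbb E[a\,\mathbf 1_{\Omega_\ell}]$, and define $a'_\ell,z_\ell,z'_\ell,u_\ell$ likewise. Then (BPa) holds up to a factor $\lesssim1$ in its last two inequalities.

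The weights of a trip sum over $b$ to one. So (a), (c) and (A.2) give (BPb) up to factors $\lesssim1$, with the operating point $\mathbb E[\mu\mid\Omega]$. Dividing $a_\ell,a'_\ell,z_\ell,z'_\ell,u_\ell$ by a common factor $\lesssim1$ yields a solution of (BP) when $\Lambda_0$ is large enough.

For $\Lambda_0\ge2+2CR^2L$, part (d) gives (IV.2) up to $\eta$. The solution set of (BP) is compact, so we may let $\eta\to0$. ∎

## Appendix B. Restoring the balance after rounding

**Lemma B.1.** *Let $Y_1,\dots,Y_m\in\mathbb R^r$ be joined by weighted edges, possibly loops, with colors in $\{1,\dots,r\}$. Suppose that the endpoints of each edge of color $l$ span a vector $f\ne0$ with $|f_l|\ge|f|_1/2$. Suppose also that the edges of any one color at any one point weigh at most $\Delta$. Then the total weight is at most $20\Delta m\log_2(2m)$.*

*Proof.* Scale the nonzero points to unit $\ell_1$ norm. Discard each edge of color $l$ that has an endpoint $Y$ with $|Y_l|\ge1/4$. This removes weight at most $4m\Delta$.

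For a remaining edge, $f$ is not a multiple of either endpoint. Add the points $-Y_j$, and attach the edge to the signed points $Y,Y'$ for which $f=\alpha Y-\alpha'Y'$ with $\alpha,\alpha'>0$. Normalize $|f|_1=1$, so that $|\alpha-\alpha'|\le1$. The vector
$$\alpha(Y-Y')=f+(\alpha'-\alpha)Y'$$
has $\ell_1$ norm at most $2$, and its $l$th coordinate has modulus at least $1/4$.

Refine the set of $2m$ points by a sequence of independent cuts. Each cut uses a uniform coordinate and a uniform threshold in $[-1,1]$. The first cut that separates $Y$ from $Y'$ uses coordinate $l$ with probability at least $1/8$.

When a cut in coordinate $l$ splits a cell, charge the separated edges of color $l$ to their endpoints in the smaller part. A point is charged at most $\log_2(2m)$ times, and at most $\Delta$ each time. Taking expectations, the remaining weight is at most $16m\Delta\log_2(2m)$. ∎

*Proof of Proposition 4.* Each label defines a flow over two blocks, with inputs $a_\ell$ and $-a'_\ell$. Decompose these flows and index all their trips by $\pi$. A trip has corrections $z_\pi,z'_\pi$ in the two blocks and a stock $u_\pi\ge0$ at the server $i$ of its label. It satisfies
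$$w_\pi e_j+Bz_\pi=u_\pi e_i,\qquad a_\pi+B(z_\pi+z'_\pi)=0.$$
The volumes $w_\pi$ sum to at least $m\sigma/\Lambda_0$.

If $w'_\pi<w_\pi/4$, then $\|a_\pi\|\ge w_\pi\sigma/4$. If such trips carry half the volume, their moves $(a_\pi,z_\pi+z'_\pi,0)$ form a matching of value at least $m\sigma^2/(8\Lambda_0)$, and we are done. Otherwise discard them. The remaining trips have total volume $w_*\ge m\sigma/(2\Lambda_0)$.

*Step 1: sampling.* Let $\omega_\pi=1/p_\ell$ if the label $\ell$ of $\pi$ is selected, and $\omega_\pi=0$ otherwise. We want
$$\sum\omega_\pi(w_\pi e_j+w'_\pi e_{j'})\le6L\sigma\mathbf 1,\qquad\sum\omega_\pi(z_\pi^-+z_\pi'^-)\le6Lh\mu^0.\tag{B.1}$$
After normalization, (BP) makes each coordinate a sum of independent terms in $[0,1]$, one per label, with total mean at most one. Even given that one label is selected, such a sum exceeds $6L$ with probability at most $e^{e-6L}$. There are at most $3S^2$ coordinates. Reset $\omega=0$ if (B.1) fails. Then $3/4\le\mathbb E\omega_\pi\le1$.

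*Step 2: cancelling the imbalance.* Let $r=\lceil2000\Lambda_0L\log_2(2m)\rceil$, and define
$$\Phi(\omega)=\max\Big\{\sum t_\pi\omega_\pi w_\pi:\ 0\le t_\pi\le1,\ |s_\pi|\le r,\ \sum(t_\pi\omega_\pi-s_\pi)a_\pi=0\Big\}.$$
We claim that $\mathbb E\Phi\ge w_*/16$. By linear programming duality,
$$\Phi(\omega)=\min_{y\in\mathbb R^{\mathcal C}}\ \sum\omega_\pi(w_\pi-a_\pi\cdot y)^++r\sum|a_\pi\cdot y|.\tag{B.2}$$

Suppose the claim fails. Take independent samples $\omega^1,\dots,\omega^r$, with minimizers $y^l$ depending only on $\omega^l$. For each color $l$, give the trip $\pi$ the weight $\omega^l_\pi w_\pi$, and retain it if
$$a_\pi\cdot y^l\ \ge\ w_\pi/2\ \ge\ \sum_{l'\ne l}|a_\pi\cdot y^{l'}|.$$
By the first term of (B.2), the trips that violate the first inequality have expected weight at most $2\mathbb E\Phi$. By the second term and independence, the same bound holds for the second inequality. The expected retained weight is therefore at least $w_*/2$ for each color.

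Put $Y_j=(y^1_j,\dots,y^r_j)$. A retained trip is an edge from $j$ to $j'$ that satisfies the hypothesis of Lemma B.1, with $f=w_\pi Y_j-w'_\pi Y_{j'}$. By (B.1) and $w'_\pi\ge w_\pi/4$, we may take $\Delta=24L\sigma$. Hence
$$rw_*/2\le480L\sigma m\log_2(2m),$$
which contradicts the choice of $r$. The claim follows.

*Step 3: the new operating point.* Take optimal $t,s$, and put
$$\hat z=\sum(t_\pi\omega_\pi-s_\pi)(z_\pi+z'_\pi).$$
Then $\hat z\in\mathcal Z$ and $B\hat z=0$. By (B.1) and (BPb),
$$\sum t_\pi\omega_\pi|z_\pi|\le\hat z+12Lh\mu^0+rh\mu=:(12L+r)h\hat\mu.$$
In particular $\hat\mu\ge0$, so $\hat\mu\in\mathcal M$. The nonzero moves
$$\frac{t_\pi\omega_\pi}{12L+r}\,\big(w_\pi e_j,\ z_\pi,\ u_\pi e_i\big)$$
satisfy (M), by (B.1) and because $u_\ell/p_\ell\le\tau$. Their value is at least $\sigma\Phi/(24L+2r)$, whose expectation is $\gtrsim m\sigma^2$. ∎

## Appendix C. Remaining proofs

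*Proof of Proposition 1.* Given the past, the $\xi_j(t)$ are independent centered compound Poisson variables, with jumps at most $1$ and variances at most $2K$. Let $\Xi$ be a linear combination of at most $h$ vectors $\xi(t')$ with fixed coefficients in $[0,1]$. Using $e^x-1-x\le x^2$ for $|x|\le1$, we obtain, for $K\ge L$ and fixed $g$,
$$\mathbb P\big(|g\cdot\Xi|>A|g|_2\sqrt{LKh}\big)\le2e^{(2-A)L}.\tag{C.1}$$
Let $A$ be a large absolute constant.

Put $X(t)=\sum_{t'<t}(\xi(t')+KBz(t'))$. Since $Q_{1/2}=I$ and $Q_H=0$, telescoping gives
$$X(t)=\sum_h(Q_{h/2}-Q_h)\sum_{t'<t}\Big(1-\frac{t-1-t'}h\Big)^+\xi(t').$$
Apply (C.1) and (FB) to each row, scale and slot, here and in (D). Outside an event of probability $e^{-AL/2}$, we have throughout the epoch
$$|z(t)|\le\kappa\mu/\sqrt K,\qquad|X(t)|\le\kappa\sqrt K\,\beta,$$
for some $\kappa\lesssim1$ that does not depend on $K$. Call such an epoch *good*, and take $K=\lceil4\kappa^2+L\rceil$.

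In a good epoch, the work sent to server $i$ in slot $t$, minus $K$, equals
$$X_i(t+1)-X_i(t)-K\big(\mu_i+z_i(t)\big)\le X_i(t+1)-X_i(t)-K\epsilon/4.$$
This net input is $\lesssim\beta_i$ over any run of slots. Over the whole epoch it is at most $-1$, since $|X_i|\le S^9$.

Number the epochs backwards from the current one. Let $E_b=0$ if epoch $b$ is good, and otherwise let $E_b$ be one plus its number of arrivals. The $E_b$ are i.i.d. The backlog is the supremum of the net input over past intervals, so for some $\Lambda_1\lesssim1$,
$$U_i(t)\le\Lambda_1\beta_i+\sup_{l\ge1}\sum_{b\le l}(E_b-1).$$

An epoch has at most $S^{14}$ arrivals on average. With $\vartheta=S^{-14}$, Cauchy–Schwarz gives $\mathbb Ee^{\vartheta E_b}\le1+\eta$, where $\eta=Ce^{-AL/4}\le\vartheta/2$. The supremum therefore exceeds $d$ with probability at most
$$\sum_{l\ge1}\frac{(1+\eta)^l-1}{e^{\vartheta(d+l)}-1}\le C\eta\vartheta^{-3}e^{-\vartheta d}\le C\eta\vartheta^{-3}\Big(\frac{7q}{\vartheta d}\Big)^{7q}.$$
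Since $e^L=S^q$, this is at most $(Sd)^{-7q}$ when $A$ is large. ∎

*Proof of Proposition 2.* (i) On each support of size at most two, $\|a\|^2=\varphi(a)^2+\psi(a)^2$ for two linear forms. Keep two moves $a^1,a^2$ per support, and maximize $\sum(\varphi(a^1)+\psi(a^2))$ subject to (M), with $\hat\mu$ as a variable. In any matching, each move satisfies $\varphi(a)\ge\|a\|/\sqrt2$ or $\psi(a)\ge\|a\|/\sqrt2$ after a change of sign. Adding up the moves in each group shows that the program loses a factor of at most $\sqrt2$.

(ii) The triangle inequality gives $\|a\|\le\sigma|a|_1$, so $|\theta_a|_2\le1$. We have $P'=(I-\Gamma)P$ with $\Gamma=\sum aa^\top/(\sigma|a|_1)$. Since $aa^\top\preceq|a|_1\operatorname{diag}|a|$, condition (M) gives $0\preceq\Gamma\preceq I$. Only client rows change, so (IV.1) is preserved. Finally, by Cauchy–Schwarz,
$$\|P\|_F^2-\|P'\|_F^2\ge\operatorname{tr}(P^\top\Gamma P)=\sum\frac{\|a\|^2}{\sigma|a|_1}\ge\frac{V^2}{m\sigma^2}.\qquad∎$$

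*Proof of Theorems 1 and 2.*

*Termination.* Suppose $\|P\|_F>1$. The rows of norm at most $(2k)^{-1/2}$ contribute at most half of $\|P\|_F^2$, and the other rows fall into $O(L)$ dyadic classes. So line 1 gives $m\sigma^2\ge\|P\|_F^2/(CL)$.

Whenever line 3 calls for (BP), Proposition 3 applies. By Propositions 2 and 4, each round multiplies $\|P\|_F^2$ in conditional expectation by at most $1-1/\kappa$, with $\kappa\lesssim1$. Initially $\|P\|_F^2\le S^3$. With $\Lambda_2=\lceil5\kappa L\rceil$, a run succeeds at all scales with probability at least $1/2$. Restarting therefore at most doubles the expectation of any nonnegative quantity. Let $\Lambda_3\lesssim1$ bound the number of rounds in a run.

*The filter bank.* Let $\mu$ be half of $\mu^0$ plus half of the average of the points $\hat\mu$ of all rounds, or $\mu^0$ if there are no rounds. Let $\beta=\mathbf 1+\sum\hat\beta$. Let $\iota$ map $e_i$ to the idling activity of server $i$, so that $B\iota=I$. Put $F_H=-\iota$. For $h<H$, sum over all moves at that scale and put
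$$F_h=\sqrt{4R/h}\,\sum z\theta_a^\top-\iota(I-\Pi).$$
Since $Bz=u-a$, we obtain
$$Q_h=\sqrt{4R/h}\,\Big(P_{\rm final}+\sum u\theta_a^\top\Big).$$
Now (FB) follows from (M), from $|\theta_a|_2\le1$ and $\|P_{\rm final}\|_F\le1$, and from two bounds on idling: $\mu_i\ge1/4$ at unloaded servers, and $\sqrt H\mu_i\ge1$ at all servers.

Let $\tau_i$ be the largest size selected at server $i$ in any round, or $1$ if there is none. Then $\beta_i\le3\Lambda_3\tau_i\le S^8$. By Proposition 1, for a suitable $\Lambda\lesssim1$,
$$\mathbb P\big(U_i(t)\ge\Lambda d\big)\le\mathbb P(\tau_i\ge2\Lambda_0d)+(Sd)^{-7q}.\tag{C.2}$$

*Theorem 1.* By (IV.2) and a union bound over the rounds, the first term in (C.2) is at most $4\Lambda_3G_i(d)$.

*Theorem 2.* Put $\Delta_i(d)=c_i(d)-c_i(d-1)\ge0$. Take an admissible scheme that does not divide jobs and has cost $J$. Take a profile $G$ along a sequence that attains $J$.

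Service times are at most one. So the time that $U_i^*$ spends above $d+1$ is at most the number of jobs that wait more than $d$ at server $i$. By Fatou's lemma,
$$\sum_{i,d}\Delta_i(d)\,G_i(d+1)\le\lambda J.$$
By (IV.2) at level $2d\ge d+1$, the minimum of (IV.3) is at most $2\lambda J$ for every such scheme. It is therefore at most $2\lambda J^*$. Summing over the rounds,
$$\sum_{i,d}\Delta_i(d)\,\mathbb P(\tau_i\ge2\Lambda_0d)\le4\Lambda_3\lambda J^*.$$

Under (D), jobs join each server with intensity at most $3R/2$. By (C.2), the left side in Theorem 2 is at most
$$6R\Lambda_3J^*+\frac{3R}{2\lambda}\sum_{i,d}\Delta_i(d)(Sd)^{-7q}.$$
Summation by parts bounds the second term by $21qkR^2\bar c\,S^{-7q}\le\bar c\,S^{-q}$. All the programs and filters have size $S^{O(1)}$. ∎

*Proof of Proposition 5.* For the upper bound, send type $i$ to server $i$ and split type $0$ evenly. At every scale, let $F_h$ cancel each server's deviation from the average work through type $0$, and cancel the average through idling. The corresponding rows have norms at most $2$ and $k^{-1/2}\le\epsilon$, and $Q_h=0$. Thus (FB) holds with $\beta=\mathbf 1$, and Proposition 1 applies.

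For the lower bound, consider FPI along a sequence of horizons on which its mean waiting time stays bounded. All averages below are taken in expectation along that sequence. Put
$$I_i(t)=\mathcal A_i(U_i(t),1),\qquad I(t)=\min_iI_i(t).$$
Call server $i$ *open* if $I_i(t)\le(1+\delta)^2I(t)$. If it is not open, (AC) sends jobs of type $i$ elsewhere.

Each such displacement adds work $\delta$, and the spare capacity is $k\epsilon$. So displacements occur at average rate at most $k/1000$, and on average at most $k/500$ servers are not open.

Consider a window $(t,t+1/2]$ in which some server that is open at time $t$ receives no job. Then $I(t+1/2)\le(1+\delta)^2I(t)$. If server $i$ receives a job in the window and is open at its end, then
$$\frac{1+\alpha_i}2\le I_i(t+\tfrac12)-I_i(t)\le\big((1+\delta)^4-1\big)I_i(t)\le5\delta(1+\alpha_i)\big(U_i(t)+\tfrac12\big).$$
Hence $U_i(t)\ge1/(10\delta)-1/2$.

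A window fails to be of this kind only if $k/4$ servers are not open at time $t$, or $3k/4$ jobs arrive. This has average probability at most $0.008+8/k$. On average, at least $k(1-e^{-1/4})-k/2000$ servers receive a job of their own type in a window. The bound on $U_i(t)$ therefore holds, on average, for at least $k/5$ servers.

A job of size $x$ contributes $x(W+x/2)$ to the time integral of the total backlog, and jobs arrive at rate at most $k$. The mean waiting time is thus at least $1/(C\epsilon)$. ∎
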